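# SHARP CONDITIONING BOUNDS FOR LIMITED-MEMORY MULTIPLE SHOOTING IN WEAKLY CONSTRAINED VARIATIONAL DATA ASSIMILATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the condition number of the augmented Lagrangian Hessian in the multiple shooting method of Xu and Anitescu. We assume that the full-memory Hessian is positive definite at the solution and that the local coefficients, including the inverse model Jacobians, are bounded. Neither observability nor small nonlinearity is required. For shooting intervals of fixed length, the best condition number over all penalty parameters is, up to constant factors, $1+\tau$ times that of the full-memory problem. Here $\tau$ is explicit and has the order of the penalty threshold. For linear time-varying systems, it follows that the condition number stays bounded as the horizon grows if and only if the system is uniformly detectable. We also treat data drawn from the Gaussian model. For detectable systems with linear observations, whose nonlinearity acts through the observed variables and has bounded derivatives of arbitrary size, we prove a polynomial bound at global minimizers with high probability.

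**Key words.** data assimilation, multiple shooting, augmented Lagrangian, condition number, detectability

**AMS subject classifications.** 65F35, 65K10, 93B07, 93E14

## 1. Introduction.

Weakly constrained variational data assimilation estimates the trajectory of a dynamical system from noisy measurements while allowing the model itself to be in error [12]. The states $x_j\in\mathbb R^J$ and the observations $y_j\in\mathbb R^L$ obey

$$x_0=x_B+\eta_B,\qquad x_{j+1}=M_j(x_j)+\eta_j,\qquad y_j=H_j(x_j)+\varepsilon_j. \tag{1.1}$$

The maps $M_j,H_j$ are of class $C^2$. The errors $\eta_B,\eta_j,\varepsilon_j$ are independent centered normal vectors with positive definite covariances $Q_B,Q_j,R_j$. With $\|z\|_S^2=z^TSz$, the most probable trajectory minimizes

$$\Gamma(x_{0:N})=\sum_{j=0}^{N-1}\big(\gamma_j(x_j)+\phi_j(x_j,x_{j+1})\big)+\gamma_N(x_N), \tag{1.2}$$

where $\phi_j=\frac12\|x_{j+1}-M_j(x_j)\|^2_{Q_j^{-1}}$ and $\gamma_j=\frac12\|y_j-H_j(x_j)\|^2_{R_j^{-1}}$, and where $\gamma_0$ also contains $\frac12\|x_0-x_B\|^2_{Q_B^{-1}}$.

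Direct minimization of (1.2) keeps $N+1$ states in memory. Anitescu, Zeng, and Constantinescu [2] avoided this by recomputing all states from $x_0$ through the optimality conditions. That recursion can be unstable. Xu and Anitescu [14] therefore restarted it at $d$ pairs of checkpoints spaced $k$ steps apart, and joined the pieces with an augmented Lagrangian.

Their main result [14, Theorem 3.11] bounds the condition number of the resulting Hessian independently of $d$. Besides boundedness, it requires linear observations, constant covariances, uniform observability on every shooting interval, and a nonlinearity smaller than the observability constant. They observed good behavior far outside these hypotheses and asked for a condition weaker than observability on one interval [14, §6].

We answer this question with matching upper and lower bounds. Let $\mathcal H$ be the Hessian of (1.2) at the solution, and let $\kappa_*$ be the infimum of the multiple shooting condition number over all admissible penalty parameters. If $\mathcal H\succ0$ and the local coefficients are bounded (Assumption 3.1), then

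$$C^{-k}(1+\tau)\,\kappa(\mathcal H)\ \le\ \kappa_*\ \le\ C^{k}(1+\tau)\,\kappa(\mathcal H). \tag{1.3}$$

The constant $C$ depends only on the coefficient bound, and not on $d$, $k$, or $J$. The number $\tau$ measures by how much the posterior covariance of the model errors at the checkpoints exceeds their prior covariance. It vanishes for linear systems, and it locates the penalty threshold within a constant factor. Under the same boundedness assumption we obtain the following.

- For fixed $k$, the method is uniformly well conditioned exactly when $\mathcal H$ is uniformly positive definite. For linear systems this is equivalent to uniform detectability.
- For linear time-invariant systems and fixed $k$, we find the growth order of $\kappa_*$ in every case.
- If $\mathcal H$ is uniformly positive definite and $d\ge2$, then $\kappa_*$ grows exponentially in $k$.

We also consider data generated by (1.1), for which uniform bounds on the observations fail. Suppose the observations are linear, the system is detectable, and the nonlinearity acts through the observed variables and has bounded derivatives (Assumption 5.1). For fixed $k$, we show that $\kappa_*$ at a global minimizer is at most $(d/\delta)^2$, up to logarithmic factors, with probability at least $1-\delta$. An example shows that growth of order $d$, up to logarithmic factors, can occur.

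Several earlier ideas are close to ours. For boundary value problems, it is classical that the conditioning of multiple shooting is governed by that of the underlying problem and by the growth on one interval [7, 8]. Those results concern the Jacobian of the matching equations, where no penalty threshold arises. In dynamic optimization, uniform second-order conditions were used for sensitivity analysis in [9] and for decomposition with augmented Lagrangian merit functions in [10]. Shin and Zavala [11] derive such conditions from uniform observability when the stage Hessians are semidefinite. Grüne, Schaller, and Schiela [5] obtain horizon-independent estimates for linear-quadratic problems from stabilizability and detectability. Spectral bounds for the full-memory smoothing matrix appear in [3]. We do not claim the link between detectability and the full-memory problem as new. Our main new tool is an exact expression for the multiple shooting Hessian in terms of $\mathcal H^{-1}$, valid even when the Hessians of the individual intervals are indefinite.

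Section 2 recalls the method and derives this expression. Section 3 proves the main theorem. Section 4 treats detectability, and Section 5 treats random data. The appendices contain two examples.

## 2. Multiple shooting approach.

Let $k\ge2$, $d\ge1$, $N=(d+1)k$, and $P_i=ik$. The unknowns of the method of [14] are $x_0$ and the pairs $(x_{P_i-1},x_{P_i})$, $1\le i\le d$. Starting from the $i$th pair, or from $x_0$ if $i=0$, one solves $\nabla_{x_j}\Gamma=0$ for $x_{j+1}$, successively for $P_i\le j<P_{i+1}$. Call the resulting segment $\widetilde x^i$.

Let $\Gamma_i$ be the sum of $\gamma_j+\phi_j$ over $P_i\le j<P_{i+1}$, with $\gamma_N$ added if $i=d$. With $c_i=x_{P_i}-\widetilde x^{i-1}_{P_i}$ and $g_i=x_{P_i-1}-\widetilde x^{i-1}_{P_i-1}$, the augmented Lagrangian is

$$L_A=\sum_{i=0}^d\Gamma_i(\widetilde x^i)-\sum_{i=1}^d(\lambda_i^Tc_i+\psi_i^Tg_i)+\frac\mu2\sum_{i=1}^d\big(\|c_i\|^2+\|g_i\|^2\big). \tag{2.1}$$

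In [14] the objective carries a factor $1/N$. Omitting it only rescales the multipliers and $\mu$.

Fix a stationary point $x^*_{0:N}$ of $\Gamma$ at which $\mathcal H=\nabla^2\Gamma$ is positive definite and every $A_j=\nabla M_j(x_j^*)$ is invertible. The segments are then well defined near $x^*$. Put $\pi_j=Q_{j-1}^{-1}(x_j^*-M_{j-1}(x_{j-1}^*))$. The optimal multipliers are $\lambda_i^*=-\pi_{P_i}$ and $\psi_i^*=0$ [14, Theorem 2.2].

We write $\mathcal A_\mu$ for the Hessian of (2.1) in the checkpoint variables at this solution. We call $\mu>0$ *admissible* if $\mathcal A_\mu\succ0$, and we set

$$\kappa_*=\inf\{\kappa(\mathcal A_\mu):\mu\text{ admissible}\}.$$

All norms are Euclidean or spectral.

**DEFINITION 2.1.**

(a) Let $W_j=\nabla^2(\gamma_j-\pi_{j+1}^TM_j)(x_j^*)$ for $j<N$, and $W_N=\nabla^2\gamma_N(x_N^*)$. For a sequence $v$, let $p_0(v)=0$ and $p_j(v)=Q_{j-1}^{-1}(v_j-A_{j-1}v_{j-1})$. The Hessian form of $\Gamma_i$ is

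$$q_i(v)=\sum_{j=P_i}^{P_{i+1}-1}\big(p_{j+1}(v)^TQ_jp_{j+1}(v)+v_j^TW_jv_j\big),$$

with $v_N^TW_Nv_N$ added if $i=d$. Thus $q(v):=v^T\mathcal Hv=\sum_iq_i(v)$, and

$$(\mathcal Hv)_j=p_j(v)+W_jv_j-A_j^Tp_{j+1}(v),\qquad 0\le j<N. \tag{2.2}$$

(b) Write a checkpoint perturbation as $w=(\hat w_0,\dots,\hat w_d)$, with $\hat w_0\in\mathbb R^J$ and $\hat w_i\in\mathbb R^{2J}$ for $i\ge1$. Let $u^i$ solve the linearized recursion

$$p_j(u^i)+W_ju_j^i=A_j^Tp_{j+1}(u^i),\qquad P_i\le j<P_{i+1}, \tag{2.3}$$

starting from $u_0^0=\hat w_0$ or $(u^i_{P_i-1},u^i_{P_i})=\hat w_i$. Define the transfer matrices $L_i$, $0\le i\le d$, and the jumps $a=(a_i)_{i=1}^d$, $b=(b_i)_{i=1}^d$ by

$$L_i\hat w_i=(u^i_{P_{i+1}-1},u^i_{P_{i+1}}),\qquad (b_i,a_i)=\hat w_i-L_{i-1}\hat w_{i-1}.$$

(c) Let $\Sigma=\mathcal H^{-1}$, $Ev=(v_{P_i})_{i=1}^d$, $\Pi v=(p_{P_i}(v))_{i=1}^d$, and $\hat Q=\operatorname{diag}(Q_{P_i-1})_{i=1}^d$. Put

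$$T=\Pi\Sigma\Pi^T-\hat Q^{-1},\qquad \tau=\max\{0,\lambda_{\max}(T)\},$$

$$\sigma=\|E\Sigma E^T\|,\qquad \bar\sigma=\sigma+\|\Sigma_{00}\|,\qquad G=\max_{0\le i<d}\|L_i\|,\qquad \bar G=\max\{1,G,\|L_d\|\}.$$

In the Gaussian approximation at $x^*$, the matrix $\Sigma$ is the posterior covariance of the trajectory. So $\sigma$ is the largest posterior variance of the checkpoint states. The matrix $T$ is the posterior minus the prior covariance of the scaled model errors $Q_{P_i-1}^{-1}\eta_{P_i-1}$.

At the optimal multipliers, the first two sums in (2.1) regroup as

$$\sum_i\big[\Gamma_i(\widetilde x^i)+\pi_{P_i}^T\widetilde x^i_{P_i}-\pi_{P_{i+1}}^T\widetilde x^i_{P_{i+1}}\big],$$

with the linear terms at times $0$ and $N$ omitted. Each bracket is stationary at $x^*$ as a function of its whole segment. The chain rule therefore gives, as in [14, (3.2)],

$$w^T\mathcal A_\mu w=\sum_{i=0}^dq_i(u^i)+\mu\big(\|a\|^2+\|b\|^2\big). \tag{2.4}$$

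The analysis in [14] bounds each $q_i$ from below. We instead evaluate their sum exactly.

**THEOREM 2.2.** *Given $w$, let $v_j=u_j^i$ for $P_i\le j<P_{i+1}$, let $v_N=u_N^d$, and put $f=\mathcal Hv-\Pi^Ta$.*

*(a) The vector $f$ is supported on $\{P_1,\dots,P_d,N\}$, and*

$$f_{P_i}=Q_{P_i-1}^{-1}(A_{P_i-1}b_i-a_i),\qquad 1\le i\le d. \tag{2.5}$$

*(b) The map $w\mapsto(a,f)$ is a bijection onto the pairs with $a\in\mathbb R^{dJ}$ and $f$ so supported.*

*(c) For every $\mu\ge0$,*

$$w^T\mathcal A_\mu w=f^T\Sigma f-a^TTa+\mu\big(\|a\|^2+\|b\|^2\big). \tag{2.6}$$

*Proof.* Fix $1\le i\le d$ and abbreviate $m=P_i$, $A=A_{m-1}$, $Q=Q_{m-1}$. Since $u_m^{i-1}=v_m-a_i$ and $u^i_{m-1}=v_{m-1}+b_i$, we have

$$p_m(u^{i-1})=p_m(v)-Q^{-1}a_i,\qquad p_m(u^i)=p_m(v)-Q^{-1}Ab_i. \tag{2.7}$$

Because $k\ge2$, we also have $p_{m-1}(v)=p_{m-1}(u^{i-1})$ and $p_{m+1}(v)=p_{m+1}(u^i)$. Comparing (2.2) with (2.3) gives

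$$(\mathcal Hv)_{m-1}=-A^TQ^{-1}a_i,\qquad(\mathcal Hv)_m=Q^{-1}Ab_i.$$

Every other row $j<N$ of $\mathcal Hv$ involves a single segment and vanishes by (2.3). The blocks of $\Pi^Ta$ at $m-1$ and $m$ are $-A^TQ^{-1}a_i$ and $Q^{-1}a_i$. This proves (a).

If $a=0$ and $f=0$, then $v=0$, and $b=0$ by (2.5). Hence $w=0$. Both spaces have dimension $(2d+1)J$, which proves (b).

The sum $\sum_iq_i(u^i)$ differs from $q(v)$ only in that each $p_{P_i}(v)$ is replaced by $p_{P_i}(u^{i-1})$. By (2.7),

$$\sum_iq_i(u^i)=q(v)-2a^T\Pi v+a^T\hat Q^{-1}a.$$

The definition of $f$ gives

$$f^T\Sigma f=q(v)-2a^T\Pi v+a^T\Pi\Sigma\Pi^Ta.$$

Subtracting and using (2.4) proves (c). ∎

Taking $f=0$ and $\mu=0$ shows that **$\tau=0$ whenever all the forms $q_i$ are positive semidefinite**. In particular, this holds for every linear system.

## 3. Stability analysis.

The results of this section use a single assumption.

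**ASSUMPTION 3.1.** *We have $\mathcal H\succ0$, and a number $K\ge2$ bounds the norms of all $A_j$, $A_j^{-1}$, $Q_j$, $Q_j^{-1}$, and $W_j$.*

The letter $C$ denotes a power of $K$ with an absolute exponent, which may change from line to line. Since $\mathcal H$ is block tridiagonal with $\mathcal H_{j,j+1}=-A_j^TQ_j^{-1}$, we have $1/C\le\|\mathcal H\|\le C$. Hence $\kappa(\mathcal H)$ and $\|\Sigma\|$ agree within a factor $C$, and $\sigma\ge1/C$.

We first show that a direction of small curvature cannot be confined to the times between checkpoints.

**LEMMA 3.2.** *Under Assumption 3.1, every $v$ satisfies*

$$\sum_{i=1}^d\big(\|v_{P_i-1}\|^2+\|v_{P_i}\|^2\big)\le C\sigma\,q(v). \tag{3.1}$$

*Moreover, $1+\tau\le C\sigma$ and $\sigma\le\|\Sigma\|\le C^k\sigma$.*

*Proof.* The block Cholesky pivots of $\mathcal H$ are

$$\Delta_0=\mathcal H_{00},\qquad\Delta_{j+1}=\mathcal H_{j+1,j+1}-\mathcal H_{j,j+1}^T\Delta_j^{-1}\mathcal H_{j,j+1}.$$

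They satisfy $0\prec\Delta_j\preceq CI$. Positivity of $\Delta_{j+1}$ gives $\mathcal H_{j,j+1}^T\Delta_j^{-1}\mathcal H_{j,j+1}\preceq CI$. Since $\|\mathcal H_{j,j+1}^{-1}\|\le K^2$, it follows that $\|\Delta_j^{-1}\|\le C$ for $j<N$.

Thus $F_j=-\Delta_j^{-1}\mathcal H_{j,j+1}$ satisfies $\|F_j^{\pm1}\|\le C$. With $z_j=v_j-F_jv_{j+1}$, the factorization reads

$$q(v)=\sum_{j<N}z_j^T\Delta_jz_j+v_N^T\Delta_Nv_N\ge\frac1C\sum_{j<N}\|z_j\|^2.$$

The definition of $\sigma$ gives $\|Ev\|^2\le\sigma q(v)$. Together with $v_{P_i-1}=F_{P_i-1}v_{P_i}+z_{P_i-1}$, this proves (3.1). It follows that $\|\Pi v\|^2\le C\sigma q(v)$, so $\tau\le\|\Pi\Sigma\Pi^T\|\le C\sigma$.

Finally, iterate $v_j=F_jv_{j+1}+z_j$ backward from the next checkpoint when $j<P_d$, and forward from $P_d$ when $j>P_d$. At most $k$ steps are needed. Squaring and summing gives

$$\|v\|^2\le C^k\Big(\|Ev\|^2+\sum_j\|z_j\|^2\Big)\le C^k\sigma q(v).$$

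Hence $\|\Sigma\|\le C^k\sigma$. The inequality $\sigma\le\|\Sigma\|$ is immediate. ∎

Next we bound the extreme eigenvalues from both sides.

**PROPOSITION 3.3.** *Under Assumption 3.1, for every $\mu>0$,*

$$\frac{1+\mu}{C}\le\lambda_{\max}(\mathcal A_\mu)\le C(1+\mu)\bar G^2,\qquad\lambda_{\min}(\mathcal A_\mu)\le C\,\frac{\sigma+\mu}{\sigma^2}. \tag{3.2}$$

*If also $\mu\ge2\tau$, then*

$$\lambda_{\max}(\mathcal A_\mu)\ge\frac\mu2G^2,\qquad\lambda_{\min}(\mathcal A_\mu)\ge\frac{\min(\mu,1)}{C\bar\sigma}. \tag{3.3}$$

*Proof.* Let $\hat w_d=(e,0)$ with $\|e\|=1$, and let the other blocks of $w$ vanish. Then $a=0$ and $\|b\|=1$, and $\|f\|\ge K^{-2}$ by (2.5). So (2.6) is at least $1/C+\mu$. This is the first inequality in (3.2).

Along a solution of (2.3),

$$p_{j+1}^TQ_jp_{j+1}+u_j^TW_ju_j=p_{j+1}^Tu_{j+1}-p_j^Tu_j.$$

Thus $q_i(u^i)$ reduces to boundary terms, and $|q_i(u^i)|\le C(\|\hat w_i\|^2+\|L_i\hat w_i\|^2)$. The second inequality now follows from (2.4).

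For the third, let $e$ be a unit eigenvector of $E\Sigma E^T$ with eigenvalue $\sigma$. By Theorem 2.2(b), there is a $w$ with $a=0$ and $f=E^Te$. Then $v=\Sigma f$, so $\|w\|\ge\|Ev\|=\sigma$. By (2.5) and (2.6), $w^T\mathcal A_\mu w\le\sigma+K^4\mu$, as required.

Now let $\mu\ge2\tau$. Then (2.6) gives

$$w^T\mathcal A_\mu w\ge f^T\Sigma f+\frac\mu2\big(\|a\|^2+\|b\|^2\big). \tag{3.4}$$

If $w$ has a single nonzero block $\hat w_i$ with $i<d$, then $(b_{i+1},a_{i+1})=-L_i\hat w_i$. This proves the first inequality in (3.3).

For general $w$, we use $\mathcal Hv=f+\Pi^Ta$ and $\Pi\Sigma\Pi^T\preceq(K+\tau)I$ to obtain

$$q(v)\le2f^T\Sigma f+2(K+\tau)\|a\|^2\le\Big(2+\frac{4K}\mu\Big)w^T\mathcal A_\mu w. \tag{3.5}$$

The entries of $w$ are $v_0$, $v_{P_i-1}+b_i$, and $v_{P_i}$. By (3.1) and $\|v_0\|^2\le\|\Sigma_{00}\|q(v)$, we have $\|w\|^2\le C\bar\sigma q(v)+2\|b\|^2$. Inserting (3.4) and (3.5) gives

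$$\|w\|^2\le C\bar\sigma(1+1/\mu)\,w^T\mathcal A_\mu w,$$

which is the remaining inequality. ∎

These bounds combine into the main theorem.

**THEOREM 3.4.** *Let Assumption 3.1 hold, and put $\mu_0=1+2\tau$.*

*(a) Every $\mu>\tau$ is admissible, and no $\mu\le\tau/(1+K^2)$ is admissible.*

*(b) If $\mu>0$ and $\mu\ge2\tau$, then $\kappa(\mathcal A_\mu)\le C(\mu+\mu^{-1})\,\bar\sigma\bar G^2$.*

*(c) Every admissible $\mu$ satisfies $\kappa(\mathcal A_\mu)\ge(1+\tau)\sigma/C$. If $\mu\ge\mu_0$, then $\kappa(\mathcal A_\mu)\ge(1+\tau)\sigma G^2/C$.*

*(d) Consequently,*

$$\frac1C(1+\tau)\,\sigma G^2\le\kappa(\mathcal A_{\mu_0})\le C(1+\tau)\,\bar\sigma\bar G^2 \tag{3.6}$$

*and*

$$C^{-k}(1+\tau)\,\kappa(\mathcal H)\le\kappa_*\le\kappa(\mathcal A_{\mu_0})\le C^k(1+\tau)\,\kappa(\mathcal H). \tag{3.7}$$

*Proof.* If $\mu>\tau$, then (2.6) is positive unless $(a,f)=0$, that is, unless $w=0$. If $\tau>0$, take $f=0$ and let $a$ be a unit eigenvector of $T$ with eigenvalue $\tau$. Then $b_i=A_{P_i-1}^{-1}a_i$, so (2.6) is at most $-\tau+\mu(1+K^2)$. This proves (a).

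Part (b) follows by dividing the upper bound for $\lambda_{\max}$ in (3.2) by the lower bound for $\lambda_{\min}$ in (3.3).

For admissible $\mu$, (3.2) gives

$$\kappa(\mathcal A_\mu)\ge\frac{(1+\mu)\sigma^2}{C(\sigma+\mu)}\ge\frac\sigma C\min(1+\mu,\sigma).$$

Both entries of the minimum are at least $(1+\tau)/C$, by (a) and Lemma 3.2. If $\mu\ge\mu_0$, then (3.3) gives $\lambda_{\max}\ge(1+\mu)G^2/4$, so the same calculation gains a factor $G^2$. This proves (c).

Inequality (3.6) is the case $\mu=\mu_0$ of (b) and (c). One step of (2.3) has norm at most $C$, so $\bar G\le C^k$. Lemma 3.2 gives $C^{-k}\|\Sigma\|\le\sigma\le\bar\sigma\le2\|\Sigma\|$. Thus (3.7) follows from (3.6) and the first part of (c). ∎

**COROLLARY 3.5.** *For any family of problems satisfying Assumption 3.1 with the same $K$ and $k$, the following are equivalent.*

*(i) $\inf\lambda_{\min}(\mathcal H)>0$.*

*(ii) A single $\mu$ is admissible for the whole family and satisfies $\sup\kappa(\mathcal A_\mu)<\infty$.*

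*(iii) $\sup\kappa_*<\infty$.*

*Proof.* Under (i), both $\bar\sigma$ and $\tau\le C\sigma$ are bounded. Theorem 3.4(b) with $\mu=1+2\sup\tau$ gives (ii). Clearly (ii) implies (iii), and (3.7) shows that (iii) implies (i). ∎

The exponential dependence on $k$ in the upper bound of (3.7) cannot be removed.

**COROLLARY 3.6.** *Let Assumption 3.1 hold with $\mathcal H\succeq\alpha I$, where $0<\alpha\le1$. Then*

$$\alpha\bar G^2/C\le\kappa(\mathcal A_{\mu_0})\le C\bar G^2/\alpha^2.$$

*If $d\ge2$ and $\theta=1+\alpha^2/K^4$, then $\alpha^2\theta^k/C\le\kappa_*\le C^k/\alpha^2$.*

*Proof.* The upper bounds follow from (3.6), since $1+\tau\le C\sigma$ and $\bar\sigma\le2/\alpha$.

For $\mu\le\mu_0$, (3.2) and Lemma 3.2 give $\lambda_{\min}(\mathcal A_\mu)\le C/\sigma\le C$. By (3.5),

$$\alpha\|L_d\hat w_d\|^2\le q(v)\le Cw^T\mathcal A_{\mu_0}w.$$

Together with (3.2) and (3.3), this gives $\lambda_{\max}(\mathcal A_{\mu_0})\ge\alpha\bar G^2/C$, and hence the first lower bound.

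For the second, fix $1\le i\le d$ and take $\hat w_i=(e,0)$ with $\|e\|=1$. Write $u=u^i$ and $\nu_m=\sum_{P_i<j\le m}\|u_j\|^2$. By (2.3), $\nu_{P_i+1}\ge K^{-8}$. For $P_i<m<P_{i+1}$, let $z$ equal $u$ on $(P_i,m]$ and vanish elsewhere. Since $u_{P_i}=0$, we have $(\mathcal Hz)_j=0$ for $P_i<j<m$. Therefore

$$\alpha\nu_m\le q(z)=u_m^TA_m^TQ_m^{-1}u_{m+1}\le K^2\nu_m^{1/2}\|u_{m+1}\|.$$

It follows that $\|u_{m+1}\|^2\ge\alpha^2K^{-4}\nu_m$ and $\nu_{m+1}\ge\theta\nu_m$.

Taking $i=1<d$ gives $G^2\ge\alpha^2\theta^k/C$, so Theorem 3.4(c) settles the case $\mu\ge\mu_0$. For admissible $\mu<\mu_0$, take $i=d$ and let the other blocks of $w$ vanish. Then $a=0$, and (2.6) gives $w^T\mathcal A_\mu w\ge q(v)\ge\alpha\nu_N\ge\alpha\theta^k/C$. Since $\lambda_{\min}(\mathcal A_\mu)\le C$, the bound follows. ∎

**Discussion.** The hypotheses of [14, Theorem 3.11] imply the bounds in Assumption 3.1 and make the forms $q_i$ uniformly positive definite [14, Proposition 3.7]. Then $\mathcal H$ is uniformly positive definite and $\tau=0$, so Theorem 3.4(b) recovers the boundedness asserted there.

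Appendix A gives a problem that is uniformly well conditioned although its interior forms $q_i$ are indefinite for every $k$. It also shows that $1+\tau$ can have the order of $\kappa(\mathcal H)$. In that case multiple shooting squares the condition number, whatever penalty is used.

Corollary 3.6 quantifies the cost of saving memory. A gradient evaluation stores $2d+1+k$ states [14, §4]. For fixed $K$ and $\alpha$, with $d\ge2$, the value $\kappa_*$ is polynomial in $N$ exactly when $k=O(\log N)$. The choice of $k$ of order $\sqrt N$, which minimizes this storage, gives $\kappa_*=\exp(\Theta(\sqrt N))$.

## 4. Stability under detectability.

We now express the criterion of Corollary 3.5 in terms of the observations. Let $B_j=\nabla H_j(x_j^*)$. In this section we keep the norm bounds of Assumption 3.1 and suppose that $K$ also bounds $B_j$, $Q_B^{\pm1}$, and $R_j^{\pm1}$. We use the standard description of detectability by output injection [1].

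**DEFINITION 4.1.** *Let $D\ge1$ and $0<\rho<1$. The sequence $(A_j,B_j)$ is $(D,\rho)$-detectable if there are matrices $Z_j$ with $\|Z_j\|\le D$ such that*

$$\|(A_{j-1}-Z_{j-1}B_{j-1})\cdots(A_l-Z_lB_l)\|\le D\rho^{j-l}\qquad\text{for all }l<j.$$

*An infinite sequence is uniformly detectable if this holds for some $D$ and $\rho$.*

This condition does not refer to the shooting intervals. It allows intervals with no data, and it allows stable modes that are never observed.

Write $v_{j+1}=(A_j-Z_jB_j)v_j+Z_jB_jv_j+(v_{j+1}-A_jv_j)$. Variation of constants and Young's convolution inequality give

$$\|v\|^2\le\frac{3D^4}{(1-\rho)^2}\Big(\|v_0\|^2+\sum_{j<N}\|v_{j+1}-A_jv_j\|^2+\sum_{j<N}\|B_jv_j\|^2\Big). \tag{4.1}$$

Split $q(v)=q_G(v)+\sum_jv_j^TV_jv_j$, where

$$q_G(v)=\|v_0\|^2_{Q_B^{-1}}+\sum_{j<N}\|v_{j+1}-A_jv_j\|^2_{Q_j^{-1}}+\sum_{j\le N}\|B_jv_j\|^2_{R_j^{-1}}$$

is the Gauss–Newton form and $V_j$ collects the second derivatives of $M_j$ and $H_j$. By (4.1), detectability implies

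$$q_G(v)\ge\alpha_0\|v\|^2,\qquad\alpha_0=\frac{(1-\rho)^2}{3KD^4}. \tag{4.2}$$

**THEOREM 4.2.** *Fix $k$, and assume the norm bounds above.*

*(a) Suppose that the linearization at a stationary point is $(D,\rho)$-detectable and that all $V_j\succeq-\beta I$, with $0\le\beta<\alpha_0$. Then $\kappa(\mathcal A_{\mu_0})\le C^k/(\alpha_0-\beta)^2$.*

*(b) Consider a linear system defined for all $j\ge0$. Every $\mu>0$ is admissible. If the system is uniformly detectable, then $\sup_d\kappa(\mathcal A_\mu)<\infty$ for each $\mu>0$. Otherwise $\sup_d\kappa_*=\infty$.*

*(c) Consider a linear system with $A_j=A$ and $B_j=B$. Let $A_u$ be the restriction of $A$ to $\mathcal U=\bigcap_{n\ge0}\ker BA^n$. Let $r$ be its spectral radius, with $r=0$ if $\mathcal U=\{0\}$. Let $m$ be the largest size of a Jordan block of $A_u$ with eigenvalue of modulus $r$. As $d\to\infty$,*

$$\kappa_*=\begin{cases}\Theta(1),&r<1,\\ \Theta(N^{2m}),&r=1,\\ \Theta(N^{2m-2}r^{2N}),&r>1.\end{cases}$$

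*Proof.* For (a), inequality (4.2) gives $\mathcal H\succeq(\alpha_0-\beta)I$, and Corollary 3.6 applies.

In (b), we have $q=q_G$, so $\mathcal H\succ0$ and $\tau=0$. Admissibility and sufficiency follow from Theorem 3.4 and (4.2).

Conversely, suppose $\sup_d\kappa_*<\infty$. By (3.7), $\|\Sigma\|$ is bounded over all horizons $N=(d+1)k$. We conclude with the classical Riccati argument; compare [1]. The Kalman prediction covariances are

$$S_0=Q_B,\qquad S_{j+1}=A_j(S_j^{-1}+B_j^TR_j^{-1}B_j)^{-1}A_j^T+Q_j.$$

On horizon $N$, the block $\Sigma_{NN}$ is the covariance of $x_N$ given $y_{0:N}$. Hence $S_{N+1}=A_N\Sigma_{NN}A_N^T+Q_N$ is bounded over these horizons. The inequality $S_{j+1}\preceq A_jS_jA_j^T+Q_j$ covers the remaining times. Thus $K^{-1}I\preceq S_j\preceq sI$ for all $j$ and some $s\ge1$.

The gains $Z_j=A_jS_jB_j^T(R_j+B_jS_jB_j^T)^{-1}$ are therefore bounded. With $\bar A_j=A_j-Z_jB_j$, the Riccati equation becomes

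$$\bar A_jS_j\bar A_j^T=S_{j+1}-Q_j-Z_jR_jZ_j^T\preceq\Big(1-\frac1{Ks}\Big)S_{j+1}.$$

Iteration gives $\|\bar A_{j-1}\cdots\bar A_l\|^2\le Ks\,(1-1/(Ks))^{j-l}$. This is uniform detectability.

For (c), by (3.7) it suffices to find the order of $\|\Sigma\|=\max_v\|v\|^2/q(v)$. Decompose $v_j=v_j^o+v_j^u$ along $\mathcal U^\perp\oplus\mathcal U$. The pair induced on the quotient by $\mathcal U$ is observable, hence detectable, so (4.1) gives $\|v^o\|^2=O(q(v))$.

The vector $v^u_{j+1}-A_uv_j^u$ is the $\mathcal U$-component of $(v_{j+1}-Av_j)+Av_j^o$. By Young's inequality,

$$\|v^u\|^2=O\Big(\Big(\sum_{n=0}^N\|A_u^n\|\Big)^2q(v)\Big).$$

The sum is $O(1)$, $O(N^m)$, or $O(N^{m-1}r^N)$ in the three cases. This proves the upper bounds.

The lower bound for $r<1$ is trivial. For $r\ge1$, choose a Jordan chain $e_1,\dots,e_m$ of $A_u$, with eigenvector $e_1$ and eigenvalue $\zeta$ of modulus $r$. Complex test vectors are allowed because $\mathcal H$ is real symmetric.

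If $r>1$, take $v_j=A^je_m$. Then $q(v)=O(1)$, while the $e_1$-coordinate of $v_N$ has modulus $\binom N{m-1}r^{N-m+1}$.

If $r=1$, take $v_j=\sum_{l=0}^j\zeta^lA^{j-l}e_m$. Then $q(v)=O(N)$, while the $e_1$-coordinate of $v_j$ has modulus $\binom{j+1}m$. So $\|v\|^2=\Omega(N^{2m+1})$. These give the two remaining lower bounds. ∎

## 5. Strong nonlinearity and random data.

The analysis in [14] assumes a bound on $\max_j\|y_j\|$ that is uniform in $N$. Under (1.1) this fails almost surely. We now use the randomness of the data in place of both this bound and the small-nonlinearity assumption.

**ASSUMPTION 5.1.**

*(a) $H_j(x)=B_jx$ and $M_j(x)=A_j^0x+\Psi_j(B_jx)$, where $\Psi_j\in C^2$ and $(A_j^0,B_j)$ is $(D,\rho)$-detectable.*

*(b) A number $K_0$ bounds $A_j^0$, $B_j$, $Q_B^{\pm1}$, $Q_j^{\pm1}$, and $R_j^{\pm1}$. It also bounds $\nabla\Psi_j$, $\nabla^2\Psi_j$, and $(\nabla M_j)^{-1}$ at every point.*

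*(c) The true trajectory $x^\dagger$ and the data are generated by (1.1).*

No smallness is imposed on $K_0$. Part (a) holds for every system with $H_j(x)=x$. It also holds for Hénon-type maps $(s,t)\mapsto(t+\Psi(s),bs)$ when only $s$ is observed. In this section, $C_1$ denotes constants that depend only on $K_0,D,\rho,J,L$.

Write $\Gamma(x^\dagger+e)=\frac12\sum_{j=0}^N\|\mathcal R_j(e)+\xi_j\|^2$, where

$$\mathcal R_j(e)=\begin{bmatrix}Q_{j-1}^{-1/2}\big(e_j-M_{j-1}(x^\dagger_{j-1}+e_{j-1})+M_{j-1}(x^\dagger_{j-1})\big)\\ R_j^{-1/2}B_je_j\end{bmatrix},\qquad\xi_j=\begin{bmatrix}Q_{j-1}^{-1/2}\eta_{j-1}\\-R_j^{-1/2}\varepsilon_j\end{bmatrix}.$$

For $j=0$, the upper blocks are $Q_B^{-1/2}e_0$ and $Q_B^{-1/2}\eta_B$. The $\xi_j$ are independent standard normal vectors. Put $\Xi=\max_j\|\xi_j\|$.

The first lemma controls the coefficients at a global minimizer. Its proof uses Widman's hole-filling device [13].

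**LEMMA 5.2.** *Under Assumption 5.1, $\Gamma$ has a global minimizer. Every global minimizer satisfies $\max_j\|x_j^*-x_j^\dagger\|\le C_1\Xi$ and $\max_j\|\pi_j\|\le C_1\Xi$.*

*Proof.* Each $\mathcal R_j$ is a Lipschitz function of $(e_{j-1},e_j)$ and vanishes at zero. The increment of the nonlinear term in $M_j$ is at most $K_0\|B_je_j\|$. Applying (4.1) to $(A_j^0,B_j)$ therefore gives

$$\|e\|\le C_1\|\mathcal R(e)\|\qquad\text{for every }e. \tag{5.1}$$

So $\Gamma$ is coercive and attains its minimum.

Let $e=x^*-x^\dagger$ and fix a time $t$. For $n\ge0$, let $e'$ equal $e$ on $[t-n,t+n]$ and vanish elsewhere. Put $e''=e-e'$ and $\nu_n=\|e'\|^2$. Let $\|\cdot\|_I$ denote the norm over the indices $I=[t-n,t+n+1]\cap[0,N]$.

Outside $I$, we have $\mathcal R(e'')=\mathcal R(e)$ and $\mathcal R(e')=0$. On $I$, the Lipschitz property gives

$$\|\mathcal R(e'')\|_I+\|\mathcal R(e')-\mathcal R(e)\|_I\le C_1(\nu_{n+1}-\nu_n)^{1/2},$$

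since only the values $e_{t\pm(n+1)}$ contribute. Global minimality gives $\|\mathcal R(e)+\xi\|_I\le\|\mathcal R(e'')+\xi\|_I$. Combining the two inequalities,

$$\|\mathcal R(e')\|\le2\|\xi\|_I+C_1(\nu_{n+1}-\nu_n)^{1/2}.$$

By (5.1), $\nu_n\le C_1\big((n+1)\Xi^2+\nu_{n+1}-\nu_n\big)$. With $\theta=C_1/(1+C_1)<1$, this implies

$$\nu_n\le\theta\nu_{n+1}+(n+1)\Xi^2.$$

The sequence $\nu_n$ is eventually constant, so iteration gives $\|e_t\|^2=\nu_0\le\Xi^2/(1-\theta)^2$. Finally, $Q_{j-1}^{1/2}\pi_j$ is the upper block of $\mathcal R_j(e)+\xi_j$, which gives the bound on $\pi_j$. ∎

The second lemma controls the curvature in observed directions. It adapts the convexity argument that Hansen and Sokol [6] used to bound the expected divergence of a nonlinear least squares estimator. Let $\mathcal B=\operatorname{diag}(R_j^{-1/2}B_j)$.

**LEMMA 5.3.** *Under Assumption 5.1, there is a random variable $X\ge1$ with $\mathbb EX\le C_1N$ such that, almost surely, every global minimizer satisfies $\|\mathcal Bv\|^2\le Xq(v)$ for all $v$.*

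*Proof.* Let $z=(R_j^{-1/2}\varepsilon_j)_{j=0}^N$. Then

$$\Gamma(x^\dagger+e)=U(e)-z^T\mathcal Be+\tfrac12\|z\|^2,$$

where the random function $U$ is independent of $z$ and $\mathbb EU(0)=(N+1)J/2$. The function $\Phi(z)=\max_e\{z^T\mathcal Be-U(e)\}$ is convex and satisfies $-U(0)\le\Phi(z)\le\frac12\|z\|^2$.

Alexandrov's theorem states that a finite convex function has a second-order Taylor expansion at almost every point [4, §6.4]. Let $Y\succeq0$ be the Hessian in this expansion at $z$. For every $h$,

$$0\le t^{-2}\big(\Phi(z+th)+\Phi(z-th)-2\Phi(z)\big)\longrightarrow h^TYh\qquad(t\to0). \tag{5.2}$$

Take $h$ standard normal and independent of $(U,z)$. Then $z\pm th$ has the law of $sz$, where $s=\sqrt{1+t^2}$. For $|t|\le1$, convexity gives

$$\Phi(sz)-\Phi(z)\le(s-1)\big(\Phi(2z)-\Phi(z)\big)\le\frac{t^2}2\big(2\|z\|^2+U(0)\big).$$

Fatou's lemma applied to (5.2) yields $\mathbb E\operatorname{tr}Y\le(N+1)(2L+J/2)$. Set $X=1+\operatorname{tr}Y$.

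If $x^\dagger+e$ is a global minimizer, then $e$ attains $\Phi(z)$ and $\nabla^2U(e)=\mathcal H$. Using $e\pm tv$ as competitors in $\Phi(z\pm th)$, we obtain from (5.2)

$$h^TYh\ge2h^T\mathcal Bv-q(v)\qquad\text{for all }h,v.$$

Since $Y\preceq XI$, the choice $h=\mathcal Bv/X$ proves the claim. ∎

**THEOREM 5.4.** *Under Assumption 5.1, almost surely $\mathcal H\succ0$ at every global minimizer. There is an absolute constant $m_0$ such that, for $0<\delta<1$, with probability at least $1-\delta$ every global minimizer satisfies*

$$\kappa_*\le\kappa(\mathcal A_{\mu_0})\le\Big(C_1\log\frac N\delta\Big)^{m_0k}\Big(\frac d\delta\Big)^2.$$

*Proof.* We have $A_j=A_j^0+\nabla\Psi_j(B_jx_j^*)B_j$. So the linearization is detectable with the gains $Z_j+\nabla\Psi_j(B_jx_j^*)$, and (4.2) gives $\|v\|^2\le C_1q_G(v)$.

Also $V_j=-B_j^T\nabla^2(\pi_{j+1}^T\Psi_j)(B_jx_j^*)B_j$ for $j<N$, and $V_N=0$. Lemmas 5.2 and 5.3 give

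$$\|v\|^2\le C_1\big(q(v)+\Xi\|\mathcal Bv\|^2\big)\le C_1(1+\Xi X)\,q(v).$$

Hence $\mathcal H\succ0$ and $\|\Sigma\|\le C_1(1+\Xi X)$. By Lemma 5.2, Assumption 3.1 holds with $K=C_1(1+\Xi)$. Lemma 3.2 and (3.7) then give $\kappa(\mathcal A_{\mu_0})\le C^k\|\Sigma\|^2$, where $C$ is an absolute power of this $K$.

By Markov's inequality and a Gaussian union bound, with probability at least $1-\delta$ we have both $X\le C_1N/\delta$ and $\Xi^2\le C_1\log(N/\delta)$. Since $N\le2kd$, the result follows. ∎

Appendix B shows that no bound uniform in $d$ holds under Assumption 5.1.

## 6. Conclusions.

Under Assumption 3.1, three quantities govern the conditioning of limited-memory multiple shooting: the posterior variance at the checkpoints, the growth on one interval, and the penalty threshold. For intervals of fixed length, our upper and lower bounds agree up to constant factors. They give a necessary and sufficient condition for stability, which for linear systems is uniform detectability.

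The results concern the Hessian at a solution and do not address how to initialize the method. For the random model of Section 5, the worst-case growth exponent in $d$ lies between $1$ and $2$. We have not determined its value.

## Appendix A. Indefinite intervals and squaring of the condition number.

Take $J=L=1$, unit covariances, $H_j(x)=x$, and $M_j(x)=2x+\theta x^2-1$, with $\frac12<\theta\le1$. Let $x_B=-1$, $y_j=-1$ for $j<N$, and $y_N=1$. Then $x^*=0$ is stationary, with $\pi_j=1$ and $A_j=2$.

**PROPOSITION A.1.** *Fix any $k\ge2$. The forms $q_i$ are indefinite for $0<i<d$. If $\theta<1$, then $\kappa_*$ is bounded in $d$. If $\theta=1$, then $\kappa(\mathcal H)=\Theta(d^2)$, $\tau=\Theta(d^2)$, and $\kappa_*=\Theta(d^4)$.*

*Proof.* Here $W_0=2-2\theta$, $W_N=1$, and $W_j=1-2\theta$ otherwise. For $0<i<d$, the sequence $v_j=2^j$ makes $q_i$ negative, and a sequence supported at $P_{i+1}$ makes it positive.

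The identity $(v_{j+1}-2v_j)^2-v_j^2=2(v_{j+1}-v_j)^2+v_j^2-v_{j+1}^2$ gives

$$q(v)=2v_0^2+2\sum_{j<N}(v_{j+1}-v_j)^2+2(1-\theta)\sum_{j<N}v_j^2.$$

If $\theta<1$, then $q(v)\ge\frac23(1-\theta)\|v\|^2$, and Corollary 3.5 applies.

If $\theta=1$, then $\Sigma_{jl}=(1+\min(j,l))/2$, so $\|\Sigma\|=\Theta(d^2)$. The sequence $v_j=j$ has $q(v)=2N$ and $\|\Pi v\|^2=\sum_{i=1}^d(2-ik)^2$. Hence $1+\tau\ge\|\Pi v\|^2/q(v)=\Omega(d^2)$. Lemma 3.2 gives the matching upper bound on $\tau$, and (3.7) gives the order of $\kappa_*$. ∎

## Appendix B. Polynomial growth with Gaussian data.

**PROPOSITION B.1.** *Fix $k$. There are scalar models, one for each large $d$, that satisfy Assumption 5.1 with constants independent of $d$ and have the following property. With probability at least $1/2$, every global minimizer has $\kappa_*\ge d/(\log d)^{m_1}$, where $m_1$ is an absolute constant.*

*Proof.* Take $H_j(x)=x$, unit covariances, $x_B=0$, and $\ell=\lceil3\log_2N\rceil$. Select $n=\Theta(d/\log d)$ times $t$ with $t+1\in\{P_1,\dots,P_d\}$ such that the windows $[t-\ell-1,t+\ell+1]$ are disjoint subsets of $[0,N]$. Put $M_j(x)=x/2$ at all other times. At the selected times use a map $M$ defined below.

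*Reduction to one variable.* Fix a selected $t$. Hold $x_j=x_j^*$ for $|j-t|>\ell$, and minimize $\Gamma$ over the $x_j$ with $0<|j-t|\le\ell$. Completing squares from both ends leaves, up to a constant,

$$\mathcal V(x_t)=\frac{\alpha_-}2(x_t-h_t)^2+\frac{\alpha_+}2\big(M(x_t)-h_{t+1}\big)^2.$$

The weights $\alpha_-\in[1,2]$ and $\alpha_+\in[\frac12,1]$ depend only on $\ell$. The centers are computed from $h_j=x_j^*$ at the two ends of the window by

$$h_j=\frac{y_j+s_jh_{j-1}/2}{1+s_j}\quad(j\le t),\qquad h_j=\frac{y_j+s_jh_{j+1}/2}{1+s_j/4}\quad(j>t),$$

with deterministic $s_j\in(0,1]$. Each step multiplies the preceding center by at most $1/2$.

*Choice of $M$.* Let $\omega(s)=\sqrt{1-s^2}$ on $[0.1,0.2]$. Extend it to $\mathbb R$ by $\omega''=-\chi(s)(1-s^2)^{-3/2}$, where $0\le\chi\le1$ is a continuous cutoff that equals $1$ on $[0.1,0.2]$ and is supported in $[0.09,0.21]$. Then $0.09\le|\omega'|\le\frac14$. Also $\omega\ge\sqrt{1-s^2}$ on $[-1,1]$, so the graph of $\omega$ avoids the open unit disc.

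Set $M(x)=\alpha_+^{-1/2}\omega(\alpha_-^{1/2}x)$. Then $0.09\le|M_j'|\le\frac12$ and $|M_j(0)|\le2$ for all $j$. Assumption 5.1 holds with $A_j^0=0$ and absolute constants.

With $\zeta=(\alpha_-^{1/2}h_t,\alpha_+^{1/2}h_{t+1})$, the function $\mathcal V$ is half the squared distance from $\zeta$ to a point moving along the graph of $\omega$. Let $\mathcal S$ be the open sector spanned by the circular arc. Suppose $\zeta\in\mathcal S$ and $\|\zeta\|<\epsilon<1$. The unique nearest point of the graph is then $\zeta/\|\zeta\|$. On the arc,

$$\mathcal V=\tfrac12(1+\|\zeta\|^2)-\zeta^T(s,\omega(s)),\qquad s=\alpha_-^{1/2}x_t,$$

so $\mathcal V''(x_t^*)\le3\epsilon$.

Let $v$ be the derivative of the partially minimizing trajectory with respect to $x_t$. Then $q(v)=\mathcal V''(x_t^*)$. That trajectory satisfies $x_{t+1}-M(x_t)=\alpha_+(h_{t+1}-M(x_t))$, so $|p_{t+1}(v)|=\alpha_+|M'(x_t^*)|\ge0.04$. Since $\mathcal H\succ0$ almost surely by Theorem 5.4,

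$$1+\tau\ge\|\Pi v\|^2/q(v)=\Omega(1/\epsilon). \tag{B.1}$$

*Probability estimate.* Let $\zeta^0$ be $\zeta$ computed with zero values at the ends of the window. The maps $M_j$ are uniform contractions, so $\mathbb Ey_j^2$ and $\mathbb E\|\zeta^0\|^2$ are bounded by an absolute constant.

Condition on all errors except $\varepsilon_t$ and $\varepsilon_{t+1}$ for the selected times $t$. The $n$ vectors $\zeta^0$ are then independent and normal, with covariances between $I/4$ and $I$. By Markov's inequality, with probability at least $0.9$, at least half of their conditional means are bounded by an absolute constant.

Choose a disc of radius proportional to $\epsilon$ whose concentric double lies in $\mathcal S\cap\{\|\zeta\|<\epsilon\}$. Each vector with bounded mean falls in this disc with conditional probability $\Omega(\epsilon^2)$. Take $\epsilon$ to be a sufficiently large constant times $n^{-1/2}$. Then some $\zeta^0$ lies in the disc with probability at least $0.8$.

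With probability tending to one, $\Xi=O(\sqrt{\log N})$. On that event, Lemma 5.2 and the bound $|x_j^\dagger|\le4+2\Xi$ give

$$\|\zeta-\zeta^0\|=O\big(2^{-\ell}\sqrt{\log N}\big)=o(\epsilon)$$

for every window and every global minimizer. So for large $d$, with probability at least $1/2$, (B.1) holds and Assumption 3.1 holds with $K=O(\sqrt{\log N})$. Theorem 3.4(c) and Lemma 3.2 give $\kappa_*\ge(1+\tau)^2/C=\Omega(n/C)$. Since $C$ is an absolute power of $K$, the claim follows. ∎
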